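# A Globally Convergent Physics-Informed Learning Framework for Infinite-Horizon Optimal Control with Nonsmooth Value Functions

Claude

*Autonomous unpublished manuscript*

**Summary.** We prove that gradient training of a physics-informed neural network (PINN) recovers the infinite-horizon value function of a control-affine system, even where that function is not differentiable. The loss is a time-weighted mean absolute residual of the finite-horizon Hamilton-Jacobi-Bellman (HJB) equation, plus a penalty on the divergence of the closed loop. Although it is nonconvex, every stationary point in a bounded convex class of functions has $L^1$ error at most three times the smallest loss in the class. Consequently, projected stochastic gradient descent reaches any prescribed accuracy from any initialization, provided that the output layer sees sufficiently many fixed features. With horizon extension and a smoothing step, the approximation is uniform on a bounded sublevel set of the infinite-horizon value function. We assume $C^2$ data, a positive definite state cost, a quadratic input cost, and continuity of the value function at the origin. If the linearization is stabilizable and the state cost is nondegenerate, the numbers of neurons and gradient steps are polynomial in the inverse accuracy, with exponents that depend on the problem. No stabilizing controller, boundary data, artificial viscosity, or difference scheme is used.

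## 1 Introduction

Optimal stabilization of a nonlinear system leads to the steady-state HJB equation, which must almost always be solved approximately. Policy iteration does so when a stabilizing controller is already known [1]. PINNs [2] instead minimize the residual of the equation, but they may converge to one of its destabilizing solutions [3]. Fotiadis and Vamvoudakis [4] proposed to avoid these solutions by training on the finite-horizon HJB equation and extending the horizon in increments. They showed that the finite-horizon value functions approach the infinite-horizon one, and noted that the training itself has no convergence guarantee.

Two obstacles stand in the way of such a guarantee. The first is that the loss is nonconvex. The second is that value functions of nonlinear problems often have kinks, at states with several optimal trajectories. There is then no classical solution, and a function can have zero residual almost everywhere without being the value function. See [5] for a recent study of both obstacles.

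Existing results address parts of this problem. Error certificates for an already trained network are given in [6], under a pointwise relative bound on the residual. Global convergence of PINN training for a class of nonlinear equations is proved in [7], and [8] bounds the total error for HJB equations under an assumed stability estimate. For nonsmooth solutions, optimization guarantees have been obtained by changing the equation, either by adding viscosity and a Carleman weight [9] or by passing to a monotone difference scheme [10]. One can also abandon residual minimization for a linear program [11]. Closest to our loss are the $L^1$ stability theory of Lin and Tadmor [12] and the $L^1$ minimization method of Guermond and Popov [13], both of which use one-sided control of second derivatives. These two works estimate approximate solutions or near-minimizers, and do not show that gradient descent finds them.

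*Contributions:* We replace the mean square loss of [4] with a weighted mean absolute loss and add one linear inequality residual. Under Assumption 1 below, we prove the following.

- Stationary points of this loss are quasi-optimal, for networks of any depth with a linear output layer (Theorems 1 and 2).
- Projected stochastic gradient descent approaches the finite-horizon value function from any initialization, if the last hidden layer contains enough fixed features (Theorem 3).
- Horizon extension with smoothing recovers the infinite-horizon value function uniformly on a bounded sublevel set. Under the nondegeneracy Assumption 2, the cost is polynomial, and the learned feedback steers most initial states close to the origin at nearly optimal cost (Theorems 4 and 5).

To our knowledge, this is the first global convergence proof for gradient training of the inviscid, undiscretized HJB residual that permits nonsmooth value functions. It rests on an exact balance. The failure of convexity of the loss is at most the mean square feedback error, and the loss bounds that same error with constant one. Our rates deteriorate with the dimension, and we make no convergence claim for the mean square loss.

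*Structure:* Section 2 states the problem, and Section 3 defines the loss and the algorithm. Section 4 proves convergence on a finite horizon, and Section 5 passes to the infinite horizon. Section 6 gives examples, and Section 7 concludes.

*Notation:* We write $|\cdot|$ for the Euclidean or Frobenius norm, $|u|_R^2=u^{\mathrm T}Ru$, and $a_\pm=\max\{\pm a,0\}$. For a symmetric matrix $P$, $\lambda_+(P)$ is the positive part of its largest eigenvalue. Integrals over the box $\Omega$ use Lebesgue measure normalized to mass one, and $\|\cdot\|_1$ is the norm of $L^1(\Omega)$. Constants $C,C_0,C_1,\dots$ depend only on the control problem and on the fixed cutoff, mollifier and sublevel sets.

## 2 Problem Formulation

Consider the system and cost

$$\dot x=f(x)+g(x)u,\qquad J(u;x_0)=\int_0^\infty\big(Q(x)+|u|_R^2\big)\,dt,\tag{1}$$

where $x\in\mathbb R^n$ and $x(0)=x_0$. Let $V^\star(x_0)$ be the infimum of $J$ over the inputs for which $x(t)\to0$. We use open-loop inputs because a continuous optimal feedback need not exist. Put $S=gR^{-1}g^{\mathrm T}$ and

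$$H(x,p)=p^{\mathrm T}f(x)+Q(x)-\tfrac14p^{\mathrm T}S(x)p.$$

A function $v$ generates the feedback and closed-loop vector field

$$\mu_v=-\tfrac12R^{-1}g^{\mathrm T}\nabla_xv,\qquad b_v=f+g\mu_v=f-\tfrac12S\nabla_xv.$$

Wherever $V^\star$ is locally Lipschitz, it satisfies $H(x,\nabla V^\star)=0$ almost everywhere, and we write $\mu^\star=\mu_{V^\star}$.

**Assumption 1.** The functions $f,g,Q$ are $C^2$, $f(0)=0$, $Q$ is positive definite, and $R\succ0$. Moreover, $V^\star(x)\to0$ as $x\to0$, and the set $\mathcal O=\{V^\star<c\}$ is bounded for a given $c>0$.

This assumption holds throughout. The next one is used only where stated.

**Assumption 2.** The pair $(\nabla f(0),g(0))$ is stabilizable, and $\nabla^2Q(0)\succ0$.

Training takes place on a box, with no boundary data. Scale the state so that $\overline{\mathcal O}$ lies in the interior of $\Omega=[-\pi,\pi]^n$. Choose a smooth $\chi:\Omega\to[0,1]$ that vanishes near $\partial\Omega$ and equals one on an open set $U\supset\overline{\mathcal O}$. Replace

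$$(f,\ g,\ Q)\quad\text{by}\quad(\chi f,\ \chi g,\ \chi Q+1-\chi).\tag{2}$$

**Lemma 1.** *The replacement (2) changes neither $\mathcal O$ nor the values of $V^\star$ on $\mathcal O$.*

*Proof.* An original trajectory that tends to zero with cost below $c$ stays in $\mathcal O$. It is therefore a modified trajectory with the same cost. Conversely, take a modified trajectory that tends to zero with cost below $c$. If it is ever outside $U$, there is a last such time $t_1$. After $t_1$ it is an original trajectory, so $x(t_1)\in\mathcal O\subset U$, a contradiction. ∎

From now on, $f,g,Q$ denote the modified data, extended periodically, and $\bar Q=\max Q$.

## 3 A Finite-Horizon Loss for PINNs

For a continuous periodic terminal cost $\phi$, define

$$\mathcal S_\tau\phi(x_0)=\min_u\Big\{\int_0^\tau\big(Q(x)+|u|_R^2\big)dt+\phi(x(\tau))\Big\},\qquad V_T(x,t)=\mathcal S_{T-t}\phi(x).$$

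We use the following standard facts [14, 15]. The minimum is attained, $\mathcal S_{\tau+s}=\mathcal S_\tau\mathcal S_s$, and $\mathcal S_\tau$ is nonexpansive in the supremum norm. If $\phi\in C^2$, as we assume from now on, then $V_T$ is Lipschitz and

$$\nabla_tV_T+H(x,\nabla_xV_T)=0\ \text{ a.e.},\qquad V_T(\cdot,T)=\phi.\tag{3}$$

For $v\in C^2(\Omega\times[0,T])$, consider the residuals

$$F_e(v)=\nabla_tv+H(x,\nabla_xv),\qquad F_b(v)=v(\cdot,T)-\phi,\qquad F_d(v)=(\operatorname{div}b_v+M)_-.$$

The first two are those of [4]. The third vanishes when the closed loop contracts volume at rate at most $M$. It is convex in $v$, because $b_v$ is affine in $v$. With $\omega(t)=e^{(M+1)t}$ and a weight $\kappa>0$, the loss is

$$L(v)=\int_0^T\!\!\int_\Omega\omega\,\big(|F_e(v)|+\kappa F_d(v)\big)\,dx\,dt+\omega(T)\,\|F_b(v)\|_1.\tag{4}$$

The factor $\omega$ emphasizes times near the terminal data, as in causal training [16]. The loss is the expectation, over $(x,t)$ uniform in $\Omega\times[0,T]$, of

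$$\ell(v;x,t)=T\omega(t)\big(|F_e(v)|+\kappa F_d(v)\big)(x,t)+\omega(T)|F_b(v)(x)|.$$

The network has a linear output layer:

$$v(x,t)=a^{\mathrm T}\Phi(x,t;\theta),\qquad |a|\le\rho,\quad\theta\in\Theta.\tag{5}$$

Here $\Phi$ is the last hidden layer of a network of any depth. It is measurable in $\theta$ and $C^2$ in $(x,t)$. We let $B\ge1$ bound $|\Phi|$, $|\nabla_t\Phi|$, $|\nabla_x\Phi|$ and $|\nabla_x^2\Phi|$ for all $\theta\in\Theta$.

**Algorithm 1** (training on one horizon).

1. Choose any $|a_1|\le\rho$ and $\theta_1\in\Theta$, a step size $\alpha$, and a number of steps $I$.
2. For $i=1,\dots,I$, put $v_i=a_i^{\mathrm T}\Phi(\cdot;\theta_i)$ and draw a fresh uniform point $(x_i,t_i)$. Then:
   - let $a_{i+1}$ be the projection of $a_i-\alpha\nabla_a\ell(v_i;x_i,t_i)$ onto $\{|a|\le\rho\}$, where the derivatives of $|\cdot|$ and $(\cdot)_-$ at zero are taken to be zero;
   - choose $\theta_{i+1}\in\Theta$ by any measurable rule based on the samples drawn so far, such as a projected gradient step.
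3. Return an iterate $\hat v$ chosen uniformly from $v_1,\dots,v_I$.

Two questions must be answered.

1. Does Algorithm 1 approach $V_T$, although $L$ is nonconvex and $V_T$ may be nonsmooth?
2. Can the horizon be made long enough to approximate $V^\star$ without paying the factor $\omega(T)$?

## 4 Global Convergence on a Finite Horizon

### 4.1 The Landscape of the Loss

We measure errors in the value and in the feedback by

$$\|e\|_*=\|e(\cdot,0)\|_1+\int_0^T\omega(t)\|e(\cdot,t)\|_1\,dt,\qquad \mathcal D(v,w)=\int_0^T\!\!\int_\Omega\omega\,|\mu_v-\mu_w|_R^2\,dx\,dt.$$

Let $D_v=\nabla_t+b_v^{\mathrm T}\nabla_x$, which is the linearization of $F_e$ at $v$. For $e=v-w$, put $q=\frac14\nabla_xe^{\mathrm T}S\nabla_xe=|\mu_v-\mu_w|_R^2$. Since $H$ is quadratic in $p$,

$$D_ve=F_e(v)-F_e(w)-q,\qquad D_we=F_e(v)-F_e(w)+q.\tag{6}$$

The value estimate in the next lemma is of the type proved in [12]. What we need in addition is the feedback term with coefficient one. We obtain it by transporting the positive and negative parts of the error along different closed loops.

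**Lemma 2.** *If $v,w\in C^2$ and $\|v-w\|_\infty\le\kappa$, then*

$$\|v-w\|_*+\mathcal D(v,w)\le L(v)+L(w).\tag{7}$$

*Proof.* Use the first identity in (6) on $\{e<0\}$ and the second on $\{e>0\}$. The derivatives of $e$ and $e_\pm$ vanish almost everywhere on $\{e=0\}$. Hence, almost everywhere,

$$q-D_v(e_-)-D_w(e_+)=-\operatorname{sgn}(e)\big(F_e(v)-F_e(w)\big)\le|F_e(v)|+|F_e(w)|.\tag{8}$$

The function $e_-$ is Lipschitz, and $b_v$ is $C^1$ and vanishes near $\partial\Omega$. Integration by parts gives

$$-\iint\omega\,D_v(e_-)=\|e_-(\cdot,0)\|_1-\omega(T)\|e_-(\cdot,T)\|_1+\iint\omega\,e_-\,(M+1+\operatorname{div}b_v).$$

Since $0\le e_-\le\kappa$, we have $e_-(M+1+\operatorname{div}b_v)\ge e_--\kappa F_d(v)$. The same computation applies to $e_+$ and $b_w$. Multiplying (8) by $\omega$ and integrating therefore yields

$$\mathcal D(v,w)+\|e\|_*\le\iint\omega\big(|F_e(v)|+|F_e(w)|+\kappa F_d(v)+\kappa F_d(w)\big)+\omega(T)\|e(\cdot,T)\|_1.$$

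Finally, $|e(\cdot,T)|\le|F_b(v)|+|F_b(w)|$. ∎

As is customary for composite objectives [17], we linearize inside the absolute value. Let $L_v(w)$ be the expression (4) for $L(w)$, with $F_e(w)$ replaced by $F_e(v)+D_v(w-v)$. Define $\ell_v(w;x,t)$ in the same way. Both are convex in $w$, and $L_v(v)=L(v)$.

**Theorem 1.** *If $v,w\in C^2$ and $\|v-w\|_\infty\le\kappa$, then*

$$L(v)-L_v(w)\ge\|v-w\|_*-2L(w).\tag{9}$$

*Moreover, for $0\le s\le1$,*

$$L\big(v+s(w-v)\big)\le L(v)-s\big(\|v-w\|_*-2L(w)\big)+s^2\mathcal D(v,w).\tag{10}$$

*Proof.* By (6), $F_e(v)+D_v(w-v)=F_e(w)+q$. Hence, for every $w$,

$$|L_v(w)-L(w)|\le\mathcal D(v,w).\tag{11}$$

Combining this with Lemma 2 gives $L_v(w)\le2L(w)+L(v)-\|v-w\|_*$, which is (9).

For $w_s=v+s(w-v)$ we have $\mathcal D(v,w_s)=s^2\mathcal D(v,w)$. By (11) and convexity,

$$L(w_s)\le(1-s)L(v)+sL_v(w)+s^2\mathcal D(v,w).$$

Inserting (9) proves (10). ∎

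Thus the direction toward a function $w$ of small loss is a descent direction at every $v$ that is not already close to $w$. No bound on the derivatives of $v$ or $w$ enters, so $w$ may approach a function with kinks.

### 4.2 Approximation of a Nonsmooth Value Function

A function $\psi$ is semiconcave if $\nabla^2\psi\preceq KI_n$ in distributions for some $K$. It is then twice differentiable almost everywhere, and the singular part of its Hessian is negative semidefinite [15]. For periodic semiconcave $\psi$, define, using the almost everywhere derivatives,

$$m_\psi=1+|\nabla\psi|+\lambda_+(\nabla^2\psi),\qquad[\psi]=\operatorname*{ess\,sup}\,e^{-\psi}m_\psi.$$

Semiconcavity of value functions is classical. We need the following weighted form because it can be iterated.

**Lemma 3.** *For periodic $\phi\in C^2$, the function $\mathcal S_\tau\phi$ is semiconcave and $[\mathcal S_\tau\phi]\le e^{C_0\tau}[\phi]$.*

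*Proof.* The minimization can be restricted to inputs in a fixed bounded subset of $L^2$. The costs of these inputs, as functions of the initial state, are uniformly bounded in $C^2$. Their infimum is therefore semiconcave.

Fix $x_0$ and an optimal pair $(x(\cdot),u(\cdot))$. Let $j(y,t)$ be the cost of applying the same input from state $y$ at time $t$. Put $p(t)=\nabla_yj(x(t),t)$, $P(t)=\nabla_y^2j(x(t),t)$, and $A(t)=\nabla_x(f+gu(t))(x(t))$. Then

$$-\dot p=A^{\mathrm T}p+\nabla Q,\qquad-\dot P=A^{\mathrm T}P+PA+\sum_kp_k\nabla_x^2(f+gu)_k+\nabla^2Q.$$

If the largest eigenvalue of $P$ is positive, with unit eigenvector $\xi$, then $\xi^{\mathrm T}(A^{\mathrm T}P+PA)\xi\le2|A|\lambda_+(P)$. Hence $m=1+|p|+\lambda_+(P)$ satisfies, almost everywhere,

$$-\dot m\le C(1+|u|)m\le(C_0+|u|_R^2)m.$$

Since $Q\ge0$, we have $\int_0^\tau|u|_R^2\,dt\le\mathcal S_\tau\phi(x_0)-\phi(x(\tau))$. Gronwall's inequality gives

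$$e^{-\mathcal S_\tau\phi(x_0)}m(0)\le e^{C_0\tau}e^{-\phi(x(\tau))}m(\tau)\le e^{C_0\tau}[\phi].$$

The function $j(\cdot,0)$ touches $\mathcal S_\tau\phi$ from above at $x_0$. So $m_{\mathcal S_\tau\phi}(x_0)\le m(0)$ at every point of twice differentiability. ∎

Lemma 3 and the bound $|V_T|\le\|\phi\|_\infty+\bar QT$ provide, from the data alone, a number $K\ge1$ such that

$$|V_T|\le K,\qquad|\nabla_xV_T|\le K,\qquad\nabla_x^2V_T\preceq KI_n.\tag{12}$$

Now $\operatorname{div}b_w=\operatorname{div}f-\frac12(\operatorname{div}S)^{\mathrm T}\nabla_xw-\frac12\operatorname{tr}(S\nabla_x^2w)$, and $S\succeq0$. There is therefore a constant $C_1$ such that $\operatorname{div}b_w\ge1-C_1K$ for every $w\in C^2$ obeying the bounds (12). We fix

$$M=C_1K,\qquad\rho\ge K,\qquad\kappa=2\rho B.\tag{13}$$

In particular, the time weight $\omega$ depends on neither the network nor the training accuracy.

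Let $\varphi_N$ be the vector of $(2N+1)^{n+1}$ sinusoidal neurons

$$1,\qquad\sqrt2\cos(k^{\mathrm T}x+j\pi t/T),\qquad\sqrt2\sin(k^{\mathrm T}x+j\pi t/T),$$

where $(k,j)$ runs through $\{-N,\dots,N\}^{n+1}\setminus\{0\}$ modulo sign. This vector and its derivatives listed after (5) are bounded by $B_N=C(1+1/T)N^{(n+5)/2}$.

**Lemma 4.** *Under (12) and (13), for each $N\ge1$ there is $w_N=\bar a^{\mathrm T}\varphi_N$ with $|\bar a|\le K$, $|w_N|\le K$, $\operatorname{div}b_{w_N}\ge1-M$, and*

$$L(w_N)\le C\omega(T)(1+T)^2K^4/N.\tag{14}$$

*As $N\to\infty$, $w_N\to V_T$ uniformly and $\nabla_xw_N\to\nabla_xV_T$ in $L^2$.*

*Proof.* Write $V=V_T$, $DV=(\nabla_xV,\nabla_tV)$, and $\Delta_z\psi=\psi(\cdot+z)-\psi$. For fixed $t$, the measure $KI_n-\nabla_x^2V$ is positive semidefinite. By periodicity, its trace has mass $nK$. Hence $\|\Delta_z\nabla_xV\|_1\le CK|z|$, and (3) gives

$$|\nabla_tV|\le CK^2,\qquad\|\Delta_z\nabla_tV\|_1\le CK^2|z|.$$

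Integrate the last bound in time, divide by $|z|$, and let $z\to0$. This gives

$$\|\nabla_xV(\cdot,t')-\nabla_xV(\cdot,t)\|_1\le CK^2|t'-t|.$$

By (3), the same holds for $\nabla_tV$ with constant $CK^3$.

Extend $V$ to an even, $2T$-periodic function of $t$. This creates only jumps of size at most $CK^2$ in $\nabla_tV$, at multiples of $T$. Therefore

$$\int_0^T\|DV(\cdot+z,t+s)-DV(\cdot,t)\|_1\,dt\le CK^3(1+T)(|z|+|s|).$$

The Jackson kernel is a nonnegative trigonometric polynomial of degree at most $N$, with mass one and first absolute moment at most $C/N$ [18, Ch. 7]. Let $w_N$ be the convolution of $V$ with this kernel in each variable, rescaled to period $2T$ in time. Then

$$\|w_N-V\|_\infty\le\frac{CK^2(1+T)}N,\qquad\iint|Dw_N-DV|\le\frac{CK^3(1+T)^2}N.$$

Averaging preserves the bounds (12), so $\operatorname{div}b_{w_N}\ge1-M$ and $F_d(w_N)=0$. Parseval's identity gives $|\bar a|\le K$. By (3), $|F_e(w_N)|\le CK|Dw_N-DV|$, which proves (14). The gradients are bounded and converge in $L^1$, hence in $L^2$. ∎

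Apply Lemma 2 with $w=w_N$ and let $N\to\infty$. We obtain

$$\|v-V_T\|_*+\mathcal D(v,V_T)\le L(v)\qquad\text{whenever }\|v\|_\infty\le\kappa/2.\tag{15}$$

By (13), every network (5) satisfies this condition.

### 4.3 Stationary Points and Stochastic Gradient Descent

Call $v$ *stationary* in a convex set $\mathcal C$ if $\liminf_{s\downarrow0}s^{-1}\big(L(v+s(w-v))-L(v)\big)\ge0$ for every $w\in\mathcal C$.

**Theorem 2.** *Assume (12) and (13). Let $\mathcal C$ be a convex set of $C^2$ functions bounded by $\kappa/2$. Every stationary $v\in\mathcal C$ satisfies*

$$\|v-V_T\|_*\le3\inf_{w\in\mathcal C}L(w).$$

*In particular, this holds at every local minimizer $(a,\theta)$ of the loss of a network (5), with $\mathcal C=\{\tilde a^{\mathrm T}\Phi(\cdot;\theta):|\tilde a|\le\rho\}$.*

*Proof.* Stationarity and (10) give $\|v-w\|_*\le2L(w)$, and (15) gives $\|w-V_T\|_*\le L(w)$. ∎

For the algorithm, define the approximation error

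$$\mathcal E=\inf_{|a|\le\rho}\ \sup_{\theta\in\Theta}L\big(a^{\mathrm T}\Phi(\cdot;\theta)\big).$$

Since $|b_v|\le C\rho B$ and $\kappa=2\rho B$, differentiating $\ell$ gives

$$|\nabla_a\ell|\le\Gamma:=C\omega(T)(1+T)\rho B^2.$$

**Theorem 3.** *Assume (12) and (13), and take $\alpha=2\rho/(\Gamma\sqrt I)$. For every initialization and every rule for the hidden weights, the output of Algorithm 1 satisfies*

$$\mathbb E\|\hat v-V_T\|_*\le3\mathcal E+\frac{2\rho\Gamma}{\sqrt I}.\tag{16}$$

*In particular:*

(a) *Suppose that $\Phi$ contains the first $d$ terms of a fixed sequence whose span is dense in $C^2(\Omega\times[0,T])$. Then the expected error is as small as desired if $d$ and $\rho$, and then $I$, are large enough.*

(b) *Suppose that $\Phi$ contains $\varphi_N$ and that $B=2B_N$ is a valid bound. For $\rho=K$ and $I=\lceil N^2B^4\rceil$,*

$$\mathbb E\|\hat v-V_T\|_*\le C\omega(T)(1+T)^2K^4/N.\tag{17}$$

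*Proof.* We combine (9) with the regret bound for online gradient descent [19]. Fix $|a|\le\rho$, and put $w_i=a^{\mathrm T}\Phi(\cdot;\theta_i)$ and $G_i=\nabla_a\ell(v_i;x_i,t_i)$. Projection is nonexpansive, so

$$|a_{i+1}-a|^2\le|a_i-a|^2-2\alpha G_i^{\mathrm T}(a_i-a)+\alpha^2\Gamma^2.$$

Summing over $i$ gives

$$\frac1I\sum_{i=1}^IG_i^{\mathrm T}(a_i-a)\le\frac{2\rho\Gamma}{\sqrt I}.\tag{18}$$

The vector $G_i$ is a subgradient, at $a_i$, of the convex function $\tilde a\mapsto\ell_{v_i}(\tilde a^{\mathrm T}\Phi(\cdot;\theta_i);x_i,t_i)$. Also, $v_i$ and $w_i$ are determined before $(x_i,t_i)$ is drawn. Conditioning on the past and using (9) and (15),

$$\mathbb E\big[G_i^{\mathrm T}(a_i-a)\mid\text{past}\big]\ge L(v_i)-L_{v_i}(w_i)\ge\|v_i-V_T\|_*-3L(w_i).$$

Insert this in (18) and take the infimum over $a$ to obtain (16).

For (a) and (b), choose $a$ supported on the fixed features, so that $a^{\mathrm T}\Phi$ does not depend on $\theta$. In (b), Lemma 4 then bounds $\mathcal E$. In (a), first fix $N$ with $L(w_N)$ small, and then approximate $w_N$ in $C^2$ by a combination of the features. Since $\operatorname{div}b_{w_N}\ge1-M$, a sufficiently close approximant has $F_d=0$. Its loss is therefore small for every $\kappa$. ∎

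**Remark 1.** Part (a) applies to hyperbolic tangent neurons with a dense sequence of weights and biases [20]. By part (b), accuracy $\varepsilon$ on a fixed horizon takes $O(\varepsilon^{-(n+1)})$ sinusoidal neurons and $O(\varepsilon^{-(2n+12)})$ steps. In both parts the guarantee comes from the fixed features, and the trainable layers cannot spoil it. This use of a skip connection is due to Shamir [21].

## 5 Extension of the Horizon Length

### 5.1 Training on Successive Increments

The constant $K$ may grow exponentially with $T$, and then $\omega(T)$ grows doubly exponentially. We remove this factor with the horizon extension of [4], adding a smoothing step between increments.

Take $\phi=0$ and $T\ge1$, and set

$$K=e^{(C_0+\bar Q)T+2},\qquad M=C_1K,\qquad N_h=\lceil(M+1)T\rceil,\qquad h=T/N_h.$$

Let $\eta_\delta$ be a standard even mollifier supported in the ball of radius $\delta\le1$. It acts on functions on $\Omega$ by periodic convolution.

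**Algorithm 2** (horizon extension).

1. Put $\psi_0=0$.
2. For $j=1,\dots,N_h$, run Algorithm 1 as in Theorem 3(b), with horizon $h$ and terminal cost $\psi_{j-1}$. From its output $\hat v_j$, form $\psi_j=\eta_\delta*\hat v_j(\cdot,0)$.
3. Return $\hat V=\psi_{N_h}$.

We treat the convolution as exact. For sinusoidal neurons, it only rescales the output weights.

**Theorem 4.** *Given $\varepsilon,\beta\in(0,1)$, one can choose $\delta$ and $N$ so that, with probability at least $1-\beta$,*

$$\|\hat V-V_T(\cdot,0)\|_\infty\le\varepsilon.$$

*The total numbers of sinusoidal neurons and gradient steps are at most $(e^T/(\varepsilon\beta))^{C}$.*

*Proof.* Call increment $j$ successful if $\|\hat v_j(\cdot,0)-\mathcal S_h\psi_{j-1}\|_1\le\delta^{n+3}$. We show by induction that, after $j$ successful increments,

$$\|\psi_j-\mathcal S_{jh}0\|_\infty\le j\varepsilon/N_h,\qquad[\psi_j]\le e^{C_0jh+j/N_h}.\tag{19}$$

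This holds for $j=0$. Suppose that it holds for some $j<N_h$. For $\tau\le h$, nonexpansiveness gives $|\mathcal S_\tau\psi_j|\le\bar QT+1$, and Lemma 3 gives $[\mathcal S_\tau\psi_j]\le e^{C_0T+1}$. Thus the exact value function of the next increment satisfies (12) with our $K$.

Put $W=\mathcal S_h\psi_j$. If the next increment is successful, then

$$\|\psi_{j+1}-\eta_\delta*W\|_{C^2}\le C\delta^{-n-2}\delta^{n+3}=C\delta.$$

Since $W$ is $K$-Lipschitz, $|\psi_{j+1}(x)-W(y)|\le CK\delta$ whenever $|x-y|\le\delta$. The function $\lambda_+$ is convex and monotone, the singular part of $\nabla^2W$ is negative semidefinite, and $m_W\ge1$. Therefore

$$m_{\psi_{j+1}}(x)\le(1+C\delta)\,(\eta_\delta*m_W)(x)\le(1+C\delta)\,[W]\,e^{\psi_{j+1}(x)+CK\delta}.$$

Using Lemma 3 once more, there is $C_2\ge1$ such that

$$\|\psi_{j+1}-W\|_\infty\le C_2K\delta,\qquad[\psi_{j+1}]\le e^{C_2K\delta+C_0h}[\psi_j].$$

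Choose $\delta=\varepsilon/(C_2KN_h)$. Nonexpansiveness of $\mathcal S_h$ then gives (19) for $j+1$.

On each increment, $h\le1$ and $\omega(h)\le e$. By (17) and Markov's inequality, an increment that follows only successful ones fails with conditional probability at most $CK^4/(N\delta^{n+3})$. Taking $N=\lceil CK^4N_h/(\beta\delta^{n+3})\rceil$ bounds the total failure probability by $\beta$. Finally, $1/h\le2(M+1)$, so $N_h$, $N$, $B$ and $I$ are all polynomial in $e^T/(\varepsilon\beta)$. ∎

### 5.2 Approximation of $V^\star$ and of the Optimal Feedback

The next lemma collects what we need about the limit $T\to\infty$. Its arguments are standard. We include them because the corresponding proofs in [4] use differentiability.

**Lemma 5.** *Let $\phi=0$. The set $\mathcal O$ is open, the sets $\{V^\star\le c'\}$ with $c'<c$ are compact, and $V_T(\cdot,0)\to V^\star$ uniformly on $\mathcal O$. Under Assumption 2, $V^\star$ is locally semiconcave on $\mathcal O$, and for $T\ge1$,*

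$$\min\{V^\star,c\}\le C_3Q\ \text{ on }\Omega,\qquad0\le V^\star-V_T(\cdot,0)\le Ce^{-T/C_3}\ \text{ on }\mathcal O.\tag{20}$$

*Proof.* Clearly $V_T\le V^\star$. Suppose that $V_T(x_0,0)\le c$, and let $(x(\cdot),u(\cdot))$ be optimal on $[0,T]$. By concatenation,

$$V^\star(x_0)\le V_T(x_0,0)+V^\star(x(t_1))\qquad\text{for every }t_1\le T.\tag{21}$$

There is a time $t_1$ with $Q(x(t_1))\le c/T$. For this time, the last term is at most $\sigma_T=\sup\{V^\star(y):Q(y)\le c/T\}$, which tends to zero. Uniform convergence follows. So do the identities

$$\mathcal O=\bigcup_T\{V_T(\cdot,0)+\sigma_T<c\},\qquad\{V^\star\le c'\}=\bigcap_T\{V_T(\cdot,0)\le c'\},$$

which give the topological claims.

Under Assumption 2, choose a gain $G$ such that $A_0=\nabla f(0)+g(0)G$ is Hurwitz. The feedback $Gx$ shows that $V^\star\le C|x|^2$ near zero. Also, $Q\ge|x|^2/C$ on $\Omega$. This gives the first bound in (20).

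For $x_0\in\mathcal O$, the remaining cost $r(t)=V_T(x(t),t)$ satisfies $\dot r\le-Q(x(t))\le-r/C_3$. Hence $r(T-1)\le ce^{-(T-1)/C_3}$, and $Q(x(t_1))$ obeys the same bound for some $t_1\in[T-1,T]$. The second bound in (20) now follows from (21) and $V^\star(x_0)<c$.

For semiconcavity, start from $y_0$ near $x_0$ and apply the input $u(t)+G(y(t)-x(t))$. Its cost $j(y_0)$ is $C^2$ and touches $V_T(\cdot,0)$ from above at $x_0$. The linearized dynamics have matrix $A_0+E(t)$, where $|E|\le C(|x|+|u|)$. Since $\int_0^T(|x|^2+|u|^2)\,dt\le C$, their transition matrix is bounded, for some $\gamma>0$, by

$$Ce^{-2\gamma(t-s)+C\sqrt{t-s}}\le Ce^{-\gamma(t-s)}.$$

By variation of constants, the first and second derivatives of $y(t)$ with respect to $y_0$, at $x_0$, are at most $Ce^{-\gamma t}$. Thus

$$|\nabla^2j(x_0)|\le C\int_0^T(1+|u|)e^{-\gamma t}\,dt\le C.$$

The functions $V_T(\cdot,0)$ are therefore semiconcave on every ball in $\mathcal O$, uniformly in $T$. So is their limit. ∎

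**Theorem 5.** *Let Assumption 1 hold, and let $\varepsilon,\beta\in(0,1/2)$.*

(a) *There are parameters for which Algorithm 2, from any initialization, returns $\hat V$ with $\sup_{\mathcal O}|\hat V-V^\star|\le\varepsilon$, with probability at least $1-\beta$.*

(b) *Under Assumption 2, one can take $T=O(\log(1/\varepsilon))$. At most $(\varepsilon\beta)^{-C}$ sinusoidal neurons and gradient steps are then needed.*

(c) *Under Assumption 2, fix $0<c'<c$ and let $\varepsilon$ be sufficiently small. There are $\delta_0\ge\varepsilon^C$ and $T'=O(\log(1/\varepsilon))$ with the following property. Suppose that $\sup_{\mathcal O}|\hat V-V^\star|\le\delta_0^2$, and put $\bar V=\eta_{\delta_0}*\hat V$. For all $x_0\in\{V^\star\le c'\}$ outside a set of measure at most $\varepsilon$, the original system (1) under the feedback $\mu_{\bar V}$ satisfies*

$$\int_0^{T'}\big(Q(x)+|\mu_{\bar V}(x)|_R^2\big)\,dt\le V^\star(x_0)+\varepsilon,\qquad V^\star(x(T'))\le\varepsilon.$$

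*Proof.* Parts (a) and (b) follow from Lemmas 1 and 5 and Theorem 4.

For (c), fix $c''\in(c',c)$ and put $\mathcal K=\{V^\star\le c''\}$. On a neighborhood of $\mathcal K$, the gradient of $V^\star$ is bounded and of bounded variation, by semiconcavity. For small $\delta_0$, the function $\bar V-\eta_{\delta_0}*V^\star$ has gradient at most $C\delta_0$ and Hessian at most $C$ on $\mathcal K$. Hence

$$\operatorname{div}b_{\bar V}\ge-C\ \text{ on }\mathcal K,\qquad\int_{\mathcal K}|\mu_{\bar V}-\mu^\star|_R^2\,dx\le C\delta_0.\tag{22}$$

We now average over initial states, in the spirit of [22]. Let $T'=C_3\log(2c/\varepsilon)$. Let $\tau(x_0)$ be the smaller of $T'$ and the first time at which $V^\star(x(t))=c''$. The closed-loop flow consists of diffeomorphisms. So, for almost every $x_0$ and almost every $t\le\tau(x_0)$, the steady-state HJB equation holds at $x(t)$, and

$$\frac d{dt}V^\star(x(t))=-Q-|\mu_{\bar V}|_R^2+|\mu_{\bar V}-\mu^\star|_R^2.\tag{23}$$

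Let $Z(x_0)$ be the integral of the last term over $[0,\tau(x_0)]$. By (22), the Jacobian determinant of the flow is at least $e^{-Ct}$ on this interval. A change of variables gives

$$\int_{\{V^\star\le c'\}}Z\,dx_0\le CT'e^{CT'}\delta_0.$$

Taking $\delta_0$ to be a sufficiently high power of $\varepsilon$ makes this at most $\varepsilon^2/2$. Then $Z\le\varepsilon/2$ outside a set of measure at most $\varepsilon$.

For the remaining states, (23) gives $V^\star(x(t))\le c'+\varepsilon/2<c''$. Thus $\tau=T'$, and the trajectory stays in $\mathcal O$, where (2) has no effect. Integrating (23) proves the cost bound. Finally, (20) and (23) give $V^\star(x(T'))\le ce^{-T'/C_3}+Z\le\varepsilon$. ∎

## 6 Examples

### 6.1 A Problem with a Nonsmooth Value Function

Take $\dot x=u$ in the plane, $R=I_2$, and $Q(x)=|x|^2+\Lambda\zeta(x)$. Here $\zeta\ge0$ is a smooth radial bump of radius $1/2$ centered at $(1,0)$. Assumptions 1 and 2 hold for every $c$.

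For large $\Lambda$, an optimal trajectory from $(2,0)$ leaves the horizontal axis to avoid the bump, and its mirror image is also optimal. These two solutions of the Euler-Lagrange equation have different initial velocities. Hence $V^\star$ is not differentiable at $(2,0)$, and Theorem 5 still applies.

### 6.2 The Finite Horizon and the Divergence Residual

Neither ingredient selects the value function alone. For $\dot x=u$, $Q=x^2$ and $R=1$ on $[-1,1]$, both $x^2$ and $-x^2$ solve the steady-state equation. Both also have $F_d=0$ when $M\ge1$.

For the finite horizon, take $f=Q=\phi=0$, $R=1/4$, $T=1/2$, and $g=1$ on $[-2,2]$. There, $F_e(v)=v_t-v_x^2$. The value function is zero. However,

$$v(x,t)=\min\{0,\ |x-1|-(T-t)\}$$

solves (3) almost everywhere and vanishes at $x=0$. Its mollifications drive $F_e$ and $F_b$ to zero, in mean and in mean square. This classical example is excluded by $F_d$, because its closed loop concentrates mass at $x=1$.

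### 6.3 The Absolute Value in the Loss

For the same equation, $V=t-|x|$ is a local model of a kink. Let $v=V+e(x)$, where $e$ is a small triangular dip with $e(0)=-m$. Choose its sides so that $v_x=a_1$ on the left and $v_x=a_2$ on the right, with $1>a_1\ge a_2>-1$. Then $v$ is concave in $x$. Over the support of $e$,

$$\int|F_e(v)|\,dx=m(2+a_1-a_2),\qquad\int|\mu_v-\mu_V|_R^2\,dx=m(2-a_1+a_2),$$

whereas $\int|e|\,dx=O(m^2)$. The two integrals coincide when $a_1=a_2$. In this model, the coefficient one in Lemma 2 therefore leaves no slack.

Now move from $v$ toward $V$ along a straight line. The initial derivative of $\int|F_e|\,dx$ is $-2m(a_1-a_2)\le0$. That of $\int F_e^2\,dx$ is

$$4m\big(a_2(1-a_2^2)-a_1(1-a_1^2)\big),$$

which equals $0.852\,m>0$ for $a_1=0.9$ and $a_2=0.6$. Thus, arbitrarily close to a kink, the direction toward the solution can increase the squared residual, whatever the time weight.

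## 7 Conclusion

We showed that a weighted mean absolute residual of the finite-horizon HJB equation, with a divergence penalty, has only quasi-optimal stationary points in bounded convex classes. With enough fixed features, projected stochastic gradient descent and horizon extension recover the infinite-horizon value function on a bounded sublevel set. Neither differentiability of that function nor a stabilizing initial controller is needed. For a stabilizable linearization and a nondegenerate state cost, the training cost is polynomial in the inverse accuracy.

Open questions include convergence for the mean square loss in the presence of kinks, and rates that benefit from learned features in high dimension.
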